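# Block methods with subquadratic memory cannot attain the Gauss–Newton rate on high-dimensional composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\epsilon$-stationary point of $f+\frac{L_h}{2}\|F\|^2$, where $f$ and $F$ are smooth, $F$ is nonlinear with $n+1$ components, and the $n$ variables form $N\ge2$ blocks. An iteration sees exact function values and one block of the derivatives, performs any computation, and passes $S$ bits to the next iteration. Let $L_h$ be large and $\epsilon$ small, with the other problem constants fixed. For sufficiently large $n$, we prove that every randomized method with $S=o(n^2)$ and polynomially many evaluations per iteration needs $\Omega(NL_h^{3/4}\epsilon^{-2})$ iterations. This order is attained with $O(n\log n)$ bits, whereas $O(n^2\log n)$ bits give the Gauss–Newton order $O(NL_h^{1/2}\epsilon^{-2})$. The $\sqrt{L_h}$ bound stated for the linearized block coordinate descent method LiBCoD fails on our examples, and no modification with subquadratic memory can restore it.

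**Keywords** Composite problems, coordinate descent, Gauss–Newton method, memory lower bounds.

## 1 Introduction and motivation

Many problems in nonlinear regression, inverse problems and constrained optimization ask to minimize $f(x)+h(F(x))+\sum_i g_i(x^i)$. Here $f$ and $F$ are smooth, $h$ is convex with an $L_h$-Lipschitz gradient, and each $g_i$ is convex. Gauss–Newton methods linearize $F$ and keep $h$, which improves the dependence on $L_h$. Block methods use a few columns of the Jacobian at a time, which saves memory. We ask whether one method can have both advantages. The answer is negative in high dimension, already for
$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+\frac{L_h}{2}\|F(x)\|^2. \tag{1}
$$

**Related work.** The gradient method needs $O(L_h\epsilon^{-2})$ iterations on (1). Following work on prox-linear methods [3], Marumo, Okuno and Takeda [2] obtained, for $f=0$, a Gauss–Newton bound of $O(L_h^{1/2}\epsilon^{-2})$ Jacobians. Their matrix-free implementation uses $\tilde O(L_h^{3/4}\epsilon^{-2})$ Jacobian–vector products. Nabou, El Bourkhissi, Stich and Valkonen [1] introduced LiBCoD, which takes a Gauss–Newton step along one random block. It carries only the iterate and a few scalars between iterations. They state that it retains the dependence $L_h^{1/2}$.

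Existing lower bounds do not decide whether such a method can exist. Yudin and Gasnikov [4] count full Jacobians for span methods with unrestricted memory. The bounds for nonconvex functions in [5, 6], and for linear systems in [7], that detect conditioning use oracles returning vectors. A Jacobian block is a matrix, and $N$ blocks determine the exact Gauss–Newton model. Any obstruction must therefore come from what the method can remember.

Memory lower bounds have been developed for convex minimization [9–12], and we use the memory model of [9, 10]. The closest result for methods that see whole matrices is due to Arjevani and Shamir [8]. For distributed quadratic problems, they prove multi-round bounds under a span assumption, and a quadratic communication bound for one round without it.

**Contributions.** Let $L_f$ and $L_F$ be the Lipschitz constants of $\nabla f$ and $\nabla F$. Let $\|\nabla F\|\le M$, $f\ge0$ and $\varphi(0)\le\Delta$. Put
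$$
\ell:=L_f+L_F\sqrt{L_h\Delta},\qquad L:=L_hM^2,\qquad K:=\frac{N\sqrt{\ell L}\,\Delta}{\epsilon^2}. \tag{2}
$$
For $0<\ell\le L$, small $\epsilon$ and $n+1$ residuals, we prove the following.

(i) Every randomized block method that retains at most $n^2/K^6$ bits needs $\Omega(K)$ iterations (Theorem 3.1). There is no span or descent assumption. An iteration may make up to $\exp(n/K^2)$ exact evaluations along its block.

(ii) With $O(n\log(nK))$ bits, $O(K)$ iterations suffice, so the order in (i) is exact. With $O(n^2\log(nK))$ bits, the count drops by the factor $\sqrt{L/\ell}$ (Theorem 4.1).

(iii) LiBCoD needs $\Omega(K)$ iterations also in exact arithmetic (Proposition 5.1). Hence Theorems 3.1 and 4.2 of [1] do not hold as stated.

The main result is (i). To our knowledge, it is the first memory lower bound for Gauss–Newton methods. The upper bounds combine [2] with classical linear algebra.

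Our hard function is a vector-valued relative of the chain in [5, Part II]. Its directions are revealed one at a time, as in pointer chasing [13]. We remove the effect of memory by repeated trials, an idea related to direct-product arguments [14] and to the robustly independent vectors of [10]. An additional difficulty is that every evaluation of $F$ gives exact information about all blocks. The factor $N$ depends on showing that this information does not help.

**Structure of the paper.** Section 2 defines the problems and methods. Sections 3 and 4 prove the lower and upper bounds. Section 5 returns to LiBCoD.

## 2 Notations and preliminaries

Norms are Euclidean or spectral, and $P_W$ is the orthogonal projection onto a subspace $W$. The variable has $N\ge2$ blocks of equal size $n/N$. We write $\nabla_i$ for the derivative in block $i$. A point is $\epsilon$-stationary if $\|\nabla\varphi(x)\|\le\epsilon$.

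**Assumption 1.** The functions $f:\mathbb R^n\to[0,\infty)$ and $F:\mathbb R^n\to\mathbb R^m$ are differentiable, and:

1. $\nabla f$ is $L_f$-Lipschitz and $\nabla F$ is $L_F$-Lipschitz;
2. $\|\nabla F(x)\|\le M$ for all $x$;
3. $\varphi(0)\le\Delta$.

These global constants also bound the blockwise constants of [1]. In all proofs we measure $x$, $F$ and $f$ in the units $\sqrt{\Delta/L}$, $\sqrt{\Delta/L_h}$ and $\Delta$. This replaces $\ell$ by $\ell/L$ and $\epsilon$ by $\epsilon/\sqrt{L\Delta}$, and it preserves $K$. Thus we may assume
$$
L_h=M=\Delta=1,\qquad \ell=L_f+L_F,\qquad K=N\sqrt\ell/\epsilon^2. \tag{3}
$$

We consider all methods of the following form. Their rules are arbitrary measurable maps, which may depend on the problem constants, on $k$ and on a random seed.

> **Algorithm 2.1** (Block method with $S$ bits and $Q$ evaluations)
>
> Start from a fixed state $s_0\in\{0,1\}^S$. For $k=1,2,\dots$:
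>
> 1. From $s_{k-1}$, choose a block $i_k$ and a base point $z_k\in\mathbb R^n$.
> 2. Evaluate $f$, $F$, $\nabla_{i_k}f$ and $\nabla_{i_k}F$ at up to $Q$ adaptively chosen points that agree with $z_k$ outside block $i_k$.
> 3. From $s_{k-1}$ and the answers, compute $s_k\in\{0,1\}^S$.

The method *succeeds* when it evaluates an $\epsilon$-stationary point. A separate output can be evaluated in one more iteration. Computation and storage inside an iteration are unlimited. The model therefore allows line searches and inexact block minimization, as well as momentum, quasi-Newton pairs and sketches that fit in the state.

We need one fact about a uniform (Haar) random orthogonal matrix.

**Lemma 2.1.** *Let $0<\delta\le1$, and let $D\ge1$ be an integer with $32D\le\delta d$. A randomized procedure accesses a uniform $U\in O(d)$ only through products $Uy$ and $U^Tz$. Suppose that, at some moment, the span $Y$ of the queries $y$ and the answers $U^Tz$ has dimension at most $D$, and the procedure fixes a unit vector $v$. It then computes at most $D$ further products with $U^T$ and returns a subspace $W$ with $\dim W\le D$. Conditionally on the history at that moment,*
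$$
\mathbb P\big(\|P_WUv\|^2>\|P_Yv\|^2+\delta\big)\le e^{-4D}.
$$

*Proof.* Let the procedure also apply $U^T$ to a basis of $W$. After orthogonalizing and padding, we may assume that its new queries $z_1,\dots,z_{2D}$ are orthonormal and orthogonal to $UY$. Then $W\subseteq UY\oplus\operatorname{span}\{z_j\}$, so
$$
\|P_WUv\|^2\le\|P_Yv\|^2+\sum_{j=1}^{2D}\langle U^Tz_j,v\rangle^2.
$$
By invariance of the Haar measure, each $U^Tz_j$ is conditionally uniform among the unit vectors orthogonal to $Y$ and to the previous answers. The answers thus form a uniform orthonormal frame in $Y^\perp$, which has dimension $d'\ge d/2$.

The sum is therefore stochastically dominated by the squared norm $Z$ of the first $2D$ coordinates of a uniform unit vector in $\mathbb R^{d'}$. By [15, Lemma 2.2],
$$
\mathbb P(Z\ge2Db/d')\le e^{D(1-b+\ln b)}\qquad(b>1).
$$
Take $b=\delta d'/(2D)\ge8$. Then $1-b+\ln b\le-4$. ∎

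## 3 Block methods with subquadratic memory

In this section we use (3) and assume $0<\ell\le1$, $\epsilon^2\le10^{-7}\ell$, $n\ge K$ and $m\ge n+1$. Define
$$
\gamma=\frac{\sqrt\ell}{2},\quad q=1-\gamma,\quad C=\Big\lfloor\frac N2\Big\rfloor,\quad T=2\Big\lfloor\frac{\gamma}{10^6\epsilon^2}\Big\rfloor,\quad d=\Big\lfloor\frac{2n}{NT}\Big\rfloor,\quad \theta=320\,\epsilon\sqrt{\frac{2}{C\gamma^3}}.
$$
Then $q\ge1/2$, $K\ge10^7$ and
$$
K/2\le10^6NT\le K. \tag{4}
$$

### 3.1 The hard problems

We form $C$ *chains*. Chain $c$ has *layers* $x_{c,1},\dots,x_{c,T}\in\mathbb R^d$. Block $2c-1$ owns its odd layers and block $2c$ owns its even layers. All remaining coordinates are unused.

Let $U_{c,t}\in O(d)$ be independent and uniform. Fix a unit vector $e\in\mathbb R^d$ and put $v_{c,t}=U_{c,t}\cdots U_{c,1}e$. Define the affine residuals
$$
F_{c,1}(x)=\frac{\sqrt{1-q^2}}4\Big(U_{c,1}^Tx_{c,1}-\frac{\theta q}{1+q}e\Big),\qquad
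F_{c,t}(x)=\frac14\big(U_{c,t}^Tx_{c,t}-q\,x_{c,t-1}\big)\quad(2\le t\le T).
$$
Passing from $v_{c,t-1}$ to $v_{c,t}$ requires a product with $U_{c,t}$. Residual values supply only products with its transpose. The matrix itself appears only in the Jacobian block of the owner of layer $(c,t)$.

For a unit vector $v$, let
$$
\Psi(y;v)=\psi\Big(\langle y,v\rangle-\tfrac1{10}\sqrt{1+\|y\|^2}\Big),\qquad
\psi(\tau)=\int_0^\tau\max\{0,\min\{20r,\,1,\,3-r\}\}\,dr.
$$
We have $0\le\psi\le3$ and $0\le\psi'\le1$, with $\psi'=1$ on $[1/20,2]$. Moreover,
$$
\Psi(y;v)=0\ \text{ and }\ \nabla\Psi(y;v)=0\qquad\text{if }\langle y,v\rangle\le\|y\|/10. \tag{5}
$$
Set
$$
\Sigma(x)=\frac{\theta^2\gamma^2}{16}\sum_{c=1}^C\sum_{t=1}^T\Psi(x_{c,t}/\theta;\,v_{c,t}).
$$
If $L_F\ge L_f$, take $f=0$ and $F_0=1-\Sigma$. Otherwise, take $f=\frac1{10}-\Sigma$ and $F_0=0$. The map $F$ consists of $F_0$ and the $CTd\le n$ affine components, padded with zeros.

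**Lemma 3.1.** *For every choice of the matrices, $0\le\Sigma\le1/10$ and Assumption 1 holds.*

*Proof.* Since $C\theta^2/16=12800\epsilon^2/\gamma^3$, we have $0\le\Sigma\le38400\,T\epsilon^2/\gamma\le1/10$. In particular, $f\ge0$.

The argument of $\psi$ has a $0.1$-Lipschitz gradient of norm at most $1.1$. Thus $\nabla\Psi$ has Lipschitz constant at most $20(1.1)^2+0.1\le25$. The terms of $\Sigma$ involve disjoint variables, so $\nabla\Sigma$ has Lipschitz constant at most
$$
25\gamma^2/16\le\ell/2\le\max\{L_f,L_F\}.
$$
This proves item 1.

Smoothness and $\Sigma\ge0$ give $\|\nabla\Sigma\|^2\le\ell\Sigma\le1/10$. The affine residuals have a Jacobian of norm at most $(1+q)/4\le1/2$. Hence $\|\nabla F\|\le1$. Finally,
$$
\varphi(0)\le\frac12+\frac{C\theta^2}{16}\cdot\frac{\gamma q^2}{2(1+q)}\le\frac12+\frac{12800\,\epsilon^2}{\ell}\le1.\qquad∎
$$

Next we show that a chain has a large gradient until its last direction has been found.

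**Lemma 3.2.** *If $\langle x_{c,T},v_{c,T}\rangle\le\|x_{c,T}\|/10$, then the part of $\nabla\varphi(x)$ in chain $c$ has norm greater than $\epsilon\sqrt{2/C}$.*

*Proof.* Write $x_{c,t}=\theta V_ty_t$, where $V_t=U_{c,t}\cdots U_{c,1}$. The gradient in layer $t$ equals $\frac{\theta}{16}V_tG_t$, with
$$
G_t=\sum_{s=1}^T\Gamma_{ts}y_s-q\gamma\,\mathbf 1_{\{t=1\}}e-\lambda\gamma^2\nabla\Psi(y_t;e).
$$
Here $\lambda$ is $1-\Sigma(x)$ or $1$, so $\lambda\in[0.9,1]$. The matrix $\Gamma$ is tridiagonal, with diagonal $(1,1+q^2,\dots,1+q^2,1)$ and off-diagonal entries $-q$. Direct multiplication gives $(\Gamma^{-1})_{ts}=q^{|t-s|}/(1-q^2)$. Therefore
$$
y_t=\frac{q^t}{1+q}e+\frac{\lambda\gamma}{1+q}\sum_{s=1}^Tq^{|t-s|}\nabla\Psi(y_s;e)+\xi_t,\qquad \xi_t=\sum_s(\Gamma^{-1})_{ts}G_s. \tag{6}
$$

Suppose that the conclusion fails. By the choice of $\theta$, this means $\|G\|\le\gamma^{3/2}/20$. Cauchy–Schwarz gives
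$$
\|\xi_t\|\le\frac{\sqrt{1+q^2}}{(1-q^2)^{3/2}}\|G\|\le\gamma^{-3/2}\|G\|\le0.05.
$$
The weights in (6) satisfy
$$
\frac{\gamma}{1+q}\sum_{s<t}q^{t-s}=\frac{q-q^t}{1+q},\qquad \frac{\gamma}{1+q}\sum_{s\ge t}q^{s-t}\le\frac1{1+q}.
$$
Since $\|\nabla\Psi\|\le1.1$, it follows that $\|y_t\|\le1.15$ for all $t$.

Let $\tau_t=\langle y_t,e\rangle-\frac1{10}\sqrt{1+\|y_t\|^2}$. We prove by induction that $\tau_t\in[1/20,2]$. For every $s$ we have $\langle\nabla\Psi(y_s;e),e\rangle\ge0.9\,\psi'(\tau_s)\ge0$. If the claim holds for all $s<t$, then (6) yields
$$
\langle y_t,e\rangle\ge\frac{q^t+0.81(q-q^t)}{1+q}-0.05\ge\frac{0.81}{3}-0.05=0.22.
$$
As $\sqrt{1+1.15^2}<1.6$, we obtain $0.06\le\tau_t\le1.15$. This completes the induction. In particular $\tau_T>0$, which contradicts the hypothesis. ∎

### 3.2 The directions remain hidden

Fix a method of the form of Algorithm 2.1, its seed, and a number $R\ge1$ of iterations. For each chain put $\sigma_0=0$. Let $\sigma_t$ be the first iteration after $\sigma_{t-1}$ that selects the owner of layer $t$, with $\sigma_t=R+1$ if there is none up to $R$. Layer $t$ is *closed* in iterations $k<\sigma_t$ and *open* from then on.

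Each iteration opens at most one layer. Consecutive layers have different owners, so
$$
\text{if iteration }k<\sigma_t\text{ selects the owner of layer }t,\text{ then }t\ge2\text{ and }k<\sigma_{t-1}. \tag{7}
$$

We analyze the *truncated run*, in which the oracle omits the terms of $\Sigma$ that belong to closed layers. It has the following property.

**(P)** If layer $(c,t)$ is closed in iteration $k$ and its owner is not selected, then that iteration accesses $U_{c,t}$ only through the single vector $U_{c,t}^T(z_k)_{c,t}$.

Indeed, this layer of the evaluation point is constant during the iteration. Neither the open directions nor the selected Jacobian block involve $U_{c,t}$.

Set $\delta=1/(100T)$ and $D=\lfloor\delta d/32\rfloor$. Fix a chain and drop its index. Let $\mathcal G_t$ be the $\sigma$-field generated by:

- all matrices other than $U_t$, including those of the other chains;
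- the states $s_0,\dots,s_{\sigma_t-1}$;
- the vectors $U_t^T(z_k)_t$ for $k<\sigma_t$.

Define
$$
\pi_t=\sup_{\dim W=D}\mathbb P\big(\|P_Wv_t\|^2>t\delta\ \big|\ \mathcal G_t\big),\qquad p_t=\mathbb E\,\pi_t.
$$
The conditional probability is lower semicontinuous in $W$, so a countable dense set of subspaces gives the same supremum. Hence $\pi_t$ is measurable, and $p_t$ is the supremum of $\mathbb P(\|P_Wv_t\|^2>t\delta)$ over all $\mathcal G_t$-measurable subspaces $W$ of dimension at most $D$.

**Lemma 3.3.** *If $S\ge1$ and $2SR^2\le D^2$, then $p_t\le t\,e^{-2D}$ for $1\le t\le T$.*

*Proof.* The hypothesis implies $D\ge R+1$. By (7) and (P), the iterations before $\sigma_1$ access $U_1$ through at most $R$ products with $U_1^T$. Lemma 2.1 with $Y=\{0\}$ and $v=e$ gives $p_1\le e^{-4D}$.

Let $t\ge2$, and let $W$ be a $\mathcal G_t$-measurable subspace with $\dim W\le D$. Write $U=U_t$ and $U'=U_{t-1}$. All other matrices are treated as fixed parameters in the constructions below.

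*Step 1: the conditional law of $U'$.* Let $\mathbf s=(s_0,\dots,s_{\sigma_{t-1}-1})$, and put
$$
a=\big(U^T(z_k)_t\big)_{k<\sigma_{t-1}},\qquad a'=\big(U'^T(z_k)_{t-1}\big)_{k<\sigma_{t-1}}.
$$
Whether $\sigma_{t-1}=k$ is decided by $s_0,\dots,s_{k-1}$. The possible values of $\mathbf s$ are therefore prefix-free, and there are at most $2^{SR}$ of them.

A possible value $\bar{\mathbf s}$ determines the blocks, base points and open layers of its iterations. The run produces $\bar{\mathbf s}$ exactly when each of these iterations makes the prescribed transition. By (P), a transition on the owner of layer $t-1$ is a condition on $(U',a)$. Every other transition is a condition on $(U,a')$. Thus
$$
\mathbf 1_{\{\mathbf s=\bar{\mathbf s}\}}=\chi_{\bar{\mathbf s}}(U,a')\,\chi'_{\bar{\mathbf s}}(U',a)
$$
for two indicator functions, where $a$ and $a'$ are computed at the base points prescribed by $\bar{\mathbf s}$.

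The matrices $U$ and $U'$ are independent. Given $\mathcal G_{t-1}$, that is, given $(U,\mathbf s,a')$, the law of $U'$ is therefore the Haar measure conditioned on $a'$ and on $\chi'_{\mathbf s}(U',a)=1$. Denote this law by $\nu(\mathbf s,a,a')$, and define it arbitrarily where the conditioning is impossible. For fixed $\mathbf s$, it depends on $U$ only through $a$.

*Step 2: repeated trials.* Let $B=\lfloor D/(R+1)\rfloor\ge D/(4R)$. Given $\mathcal G_{t-1}$, draw $U'_1,\dots,U'_B$ independently from $\nu(\mathbf s,a,a')$. Put $v^j=U'_jv_{t-2}$, where $v_0=e$.

Trial $j$ resumes the run from the last state of $\mathbf s$, with $U'_j$ in place of $U'$. It stops just before layer $t$ opens, or after iteration $R$. It computes a subspace $W_j$ by the rule that defines $W$, and then computes $Uv^j$. By (7) and (P), the trial uses at most $R$ products with $U^T$ and one product with $U$.

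Let $Y_j$ be the span of the vectors in $a$, the answers $U^Tz$ from earlier trials, and $v^1,\dots,v^{j-1}$. Its dimension is at most $B(R+1)\le D$. Call trial $j$ *good* if
$$
\|P_{Y_j}v^j\|^2\le(t-1)\delta\qquad\text{and}\qquad\|P_{W_j}Uv^j\|^2>t\delta.
$$

Put $\pi=\mathbb P(\|P_Wv_t\|^2>t\delta\mid\mathcal G_{t-1})$. Condition on $\mathcal G_{t-1}$ and on the earlier trials. This fixes $Y_j$, while $U'_j$ has the conditional law of $U'$. The first inequality then fails with probability at most $\pi_{t-1}$, and the second holds with probability $\pi$. By Jensen's inequality,
$$
\mathbb P(\text{all trials are good})\ge\mathbb E\big[(\pi-\pi_{t-1})_+^B\big]\ge(\mathbb E\pi-p_{t-1})_+^B. \tag{8}
$$

*Step 3: guessing the states.* For a fixed $\bar{\mathbf s}$, consider a second experiment. Draw $U$ and $U'$ uniformly, and compute $a$ and $a'$ at the base points prescribed by $\bar{\mathbf s}$. Draw the $U'_j$ from $\nu(\bar{\mathbf s},a,a')$ and perform the trials from $\bar{\mathbf s}$, without checking that the run produces $\bar{\mathbf s}$.

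This experiment accesses $U$ only through products. By Lemma 2.1, each trial is good with conditional probability at most $e^{-4D}$. On the event $\mathbf s=\bar{\mathbf s}$, the two experiments coincide. Summing over $\bar{\mathbf s}$ gives
$$
\mathbb P(\text{all trials are good})\le2^{SR}e^{-4DB}. \tag{9}
$$

Since $SR/B\le4SR^2/D\le2D$, inequalities (8) and (9) imply $\mathbb E\pi\le p_{t-1}+e^{-2D}$. Taking the supremum over $W$ completes the induction. ∎

**Proposition 3.1.** *Under the hypotheses of Lemma 3.3, the following holds with probability at least $1-2CT^2RQe^{-2D}$. The true and truncated runs coincide for $R$ iterations, and every evaluated point $x$ satisfies*
$$
|\langle x_{c,t},v_{c,t}\rangle|\le\|x_{c,t}\|/10 \tag{10}
$$
*for every layer that is closed when $x$ is evaluated.*

*Proof.* In the truncated run, fix a chain, a layer $t$, an iteration $k$ and the index of an evaluation $x$ in that iteration. Note that $\sqrt{t\delta}\le1/10$. On the event $k<\sigma_t$ there are two cases.

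*Case 1: the owner of layer $t$ is not selected.* Then $x_t=(z_k)_t$. This case is a $\mathcal G_t$-measurable event, on which $x_t$ is $\mathcal G_t$-measurable. Taking $W=\operatorname{span}\{x_t\}$ shows that the case occurs together with a violation of (10) with probability at most $p_t$.

*Case 2: the owner of layer $t$ is selected.* By (7), $k<\sigma_{t-1}$. This case is a $\mathcal G_{t-1}$-measurable event, and (P) for layer $t-1$ shows that $U_t^Tx_t$ is $\mathcal G_{t-1}$-measurable on it. Since $\langle x_t,v_t\rangle=\langle U_t^Tx_t,v_{t-1}\rangle$, the corresponding probability is at most $p_{t-1}$.

Lemma 3.3 and a union bound over the $CTRQ$ choices give (10) with the stated probability. By (5), the omitted terms and their gradients then vanish at every evaluated point. Induction over the evaluations shows that the two runs coincide. ∎

### 3.3 Complexity of block methods with subquadratic memory

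We now state the main result in the original units.

**Theorem 3.1 (Iteration complexity, lower bound).** *Let $\ell$, $L$ and $K$ be given by (2). Suppose that $0<\ell\le L$, $\epsilon^2\le10^{-7}\ell\Delta$ and $m\ge n+1$. Consider any randomized method of the form of Algorithm 2.1 with*
$$
1\le S\le n^2/K^6,\qquad Q\le\exp(n/K^2).
$$
*There is a problem satisfying Assumption 1 on which, with probability at least $1-e^{-K}$, the method evaluates no $\epsilon$-stationary point in its first $10^{-8}K$ iterations.*

*Proof.* The bound on $S$ gives $n\ge K^3$, so the construction applies. Take $R=CT/2$. By (4) and $N/3\le C\le N/2$, we have $10^{-8}K\le R\le K$ and
$$
D=\Big\lfloor\frac{n}{1600NT^2}\Big\rfloor\ge\frac{3n}{K^2}.
$$
Hence $D^2\ge9SK^2\ge2SR^2$. For every seed, the conclusion of Proposition 3.1 fails with probability at most
$$
2CT^2RQe^{-2D}\le K^3e^{-5n/K^2}\le K^3e^{-5K}\le e^{-K}.
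$$

Suppose that the conclusion holds. In $R$ iterations, at most $R/T=C/2$ chains open their last layer. At each evaluated point, Lemma 3.2 therefore applies to at least $C/2$ chains, and
$$
\|\nabla\varphi(x)\|^2>\frac C2\cdot\frac{2\epsilon^2}{C}=\epsilon^2.
$$
Averaging over the seed, we find one choice of the matrices for which the method succeeds with probability at most $e^{-K}$. ∎

*Remark 3.1.* Applying the theorem with $2\epsilon$ in place of $\epsilon$ gives the same order for the criterion $\mathbb E\|\nabla\varphi(x_k)\|\le\epsilon$ used in [1]. When $L_F\sqrt{L_h\Delta}\ge L_f$, the hard problem is pure least squares with a single non-affine residual.

## 4 Block Gauss–Newton methods with linear and quadratic memory

We now show that Theorem 3.1 has the right order, and that it fails without a restriction on memory. We use (3) and assume $\epsilon\le\ell\le1$. At a point $x$, write
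$$
\zeta=\nabla\varphi(x),\qquad J=\nabla F(x),\qquad H=2\ell I+J^TJ,\qquad u^*=-H^{-1}\zeta.
$$
A *sweep* consists of $N$ iterations that visit all blocks at the same $x$. One sweep can form $\zeta$, or a product with $J$ or $J^T$.

> **Algorithm 4.1** (Gauss–Newton steps by sweeps)
>
> Start from $x=0$ and repeat the following, using either (a) or (b).
>
> (a) *Linear memory.* Form $\zeta$. With $A=I-\frac23H$ and $w_0=w_1=0$, compute
> $$w_{j+1}=2Aw_j-w_{j-1}-\tfrac43j^2\zeta$$
> up to the index $j_*=\lceil\sqrt{24/\ell}\,\rceil$. Put $\tilde u=w_{j_*}/j_*^2$.
>
> (b) *Quadratic memory.* In one sweep, accumulate $\zeta$, $JJ^T$ and $J\zeta$. In a second sweep, form
> $$\tilde u=-\tfrac1{2\ell}\big(\zeta-J^T(2\ell I+JJ^T)^{-1}J\zeta\big).$$
>
> Round all stored numbers to multiples of a precision $\eta$. Let $u$ be the resulting approximation of $\tilde u$, and replace $x$ by $x+u$.

Option (a) is a Chebyshev-type residual iteration of the kind studied in [16]. Option (b) is the Woodbury identity. The next lemma adapts the descent argument of [2, Lemma 3.1].

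**Lemma 4.1.** *If $\varphi(x)\le1$ and $\|\zeta+Hu\|\le\frac\ell2\|u\|$, then*
$$
\varphi(x+u)\le\varphi(x)-\frac\ell2\|u\|^2,\qquad\|\nabla\varphi(x+u)\|\le4\ell\|u\|+\frac\ell2\|u\|^2.
$$

*Proof.* The model value satisfies
$$
\begin{aligned}
\bar\varphi&:=f(x)+\langle\nabla f(x),u\rangle+\tfrac12\|F(x)+Ju\|^2+\ell\|u\|^2\\
&=\varphi(x)+\langle\zeta+Hu,u\rangle-\tfrac12\langle Hu,u\rangle\le\varphi(x)-\tfrac\ell2\|u\|^2.
\end{aligned}
$$
Since $f(x+u)\ge0$, we have $f(x)+\langle\nabla f(x),u\rangle\ge-\frac\ell2\|u\|^2$. It follows that $\|F(x)+Ju\|^2+\ell\|u\|^2\le2$.

The error $r=F(x+u)-F(x)-Ju$ thus satisfies $\|r\|\le\frac{L_F}2\|u\|^2\le1$, and
$$
\varphi(x+u)-\bar\varphi\le\tfrac{L_f}2\|u\|^2+\big(\sqrt2+\tfrac12\big)\|r\|-\ell\|u\|^2\le0.
$$
This proves the first claim and gives $\|F(x+u)\|\le\sqrt2$. The second claim follows by taking norms in
$$
\nabla\varphi(x+u)=(\zeta+Hu)-2\ell u+\nabla f(x+u)-\nabla f(x)+(\nabla F(x+u)-J)^TF(x+u)+J^Tr.\qquad∎
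$$

**Theorem 4.1 (Iteration complexity, upper bounds).** *Let Assumption 1 hold, with $0<\ell\le L$ and $\epsilon\le\ell\sqrt{\Delta/L}$. For a suitable $\eta$, Algorithm 4.1 is a deterministic block method with $Q=1$ that evaluates an $\epsilon$-stationary point within*

(a) *$O(K)$ iterations, using $O((m+n)\log(mnK))$ bits, with option (a);*

(b) *$O(N\ell\Delta/\epsilon^2)$ iterations, using $O((m^2+n)\log(mnK))$ bits, with option (b).*

*Proof.* We use (3). Suppose that $\varphi(x)\le1$ and $\|\zeta\|>\epsilon$. Since $2\ell I\preceq H\preceq3I$, we have $\|A\|\le1$ and $\|u^*\|\ge\epsilon/3$.

*Exact arithmetic.* In option (b), $\tilde u=u^*$. In option (a), let $\mathsf T_j$ be the Chebyshev polynomials. Then
$$
H(j^2u^*-w_j)=\tfrac32\big(I-\mathsf T_j(A)\big)u^*. \tag{11}
$$
Indeed, both sides satisfy $X_0=0$, $X_1=Hu^*$ and $X_{j+1}=2AX_j-X_{j-1}+2Hu^*$. Since $\|\mathsf T_j(A)\|\le1$, both options give $\|H(\tilde u-u^*)\|\le\frac\ell8\|u^*\|$.

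*Rounding.* An error introduced in recurrence (a) is propagated by a Chebyshev polynomial of the second kind in $A$, whose norm is at most $j_*$. The inverse in (b) has norm at most $1/\ell$ as long as the error in $JJ^T$ has norm at most $\ell$. Also, $\|\zeta\|\le\sqrt{2L_f}+\sqrt2\le3$ and $\ell\ge\epsilon$.

Rounding errors are therefore amplified by at most a fixed power of $mn/\epsilon$. A precision with $\log(1/\eta)=O(\log(mn/\epsilon))$ ensures $\|u-\tilde u\|\le\ell\epsilon/72$. Then
$$
\|\zeta+Hu\|\le\tfrac\ell4\|u^*\|,\qquad\|u-u^*\|\le\tfrac18\|u^*\|,
$$
so Lemma 4.1 applies.

*Counting.* If $\|u\|<\epsilon/(5\ell)$, then $x+u$ is $\epsilon$-stationary. Otherwise $\varphi$ decreases by at least $\epsilon^2/(50\ell)$. Hence at most $50\ell/\epsilon^2+1$ steps are needed. A step takes $O(N/\sqrt\ell)$ iterations in (a) and $2N$ iterations in (b).

Option (a) stores $O(m+n)$ numbers and option (b) stores $O(m^2+n)$. By (11) and the step count, their magnitudes are polynomial in $mn/\epsilon$. Finally, $1/\epsilon\le K$, which gives the stated bit counts. ∎

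Define the *optimal complexity* as the least number of iterations in which some method succeeds with probability at least $1/2$ on every problem satisfying Assumption 1.

**Corollary 4.1.** *Fix $L_f\ge0$ and $L_F,M,\Delta>0$. Let $L_h$ be sufficiently large, $\epsilon\le L_F\Delta/M$ and $m=n+1$. Let $Q\ge1$ be polynomially bounded in $n$, and let $S=S(n)$ satisfy $S/(n\log n)\to\infty$ and $S/n^2\to0$. For all sufficiently large multiples $n$ of $N$, the optimal complexity is*
$$
\Theta\big(NM\,L_F^{1/2}\Delta^{5/4}\,L_h^{3/4}\,\epsilon^{-2}\big).
$$
*With $O(n^2\log n)$ bits, $O(NL_F\Delta^{3/2}L_h^{1/2}\epsilon^{-2})$ iterations suffice.*

*Proof.* For large $L_h$ we have $L_F\sqrt{L_h\Delta}\le\ell\le2L_F\sqrt{L_h\Delta}\le L$ and $\epsilon^2\le10^{-7}\ell\Delta$. Also, $\ell\sqrt{\Delta/L}\ge L_F\Delta/M\ge\epsilon$. Since $K$ does not depend on $n$, Theorems 3.1 and 4.1 apply for large $n$. ∎

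## 5 Consequences for LiBCoD

On problem (1), both variants of LiBCoD [1] select a block $i$ and add to it the minimizer of
$$
u\mapsto\langle\nabla_if(x),u\rangle+\frac{L_h}2\|F(x)+\nabla_iF(x)u\|^2+\frac\beta2\|u\|^2. \tag{12}
$$
They differ in the rule that selects $\beta>0$. Theorem 3.1 covers their finite-precision implementations in high dimension. Exact arithmetic does not help.

**Proposition 5.1.** *Let $0<\ell\le L$, $\epsilon^2\le10^{-7}\ell\Delta$, $n\ge K$ and $m\ge n+1$. On every problem of Section 3.1, any sequence of steps (12) from $x_0=0$ satisfies $\|\nabla\varphi(x_k)\|>\epsilon$ for all $k\le10^{-8}K$.*

*Proof.* We show by induction that the iterates vanish on closed layers. Suppose that the selected block owns a layer $t$ that remains closed. By (7), its neighboring layers are closed too, so the current point vanishes on layer $t$ and its neighbors.

By (5), $\nabla\Sigma$ has no component in layer $t$. The increment of this layer thus enters (12) only through the regularization and the affine residuals that contain layer $t$. These residuals are currently zero and contain no other variable of the selected block. Hence the optimal increment is zero.

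During the first $CT/2\ge10^{-8}K$ iterations, Lemma 3.2 therefore applies to at least $C/2$ chains. ∎

*Remark 5.1.* These problems satisfy the assumptions of [1] once the unused coordinates, which never move, are discarded. Take uniform sampling, initial and minimal regularization parameters equal to $\ell$, and $\epsilon\le\ell\sqrt{\Delta/L}$. Theorem 3.1 of [1] then asserts $O(N\ell\Delta/\epsilon^2)$ iterations, as does Theorem 4.2 of [1] for a fixed averaging weight. Proposition 5.1 contradicts both when $L/\ell$ is large.

The gap lies in displays (13), (17) and (18) of [1]. They identify a weighted sum over all blocks at $x_{k+1}$ with an expectation over the sampled block, although $x_{k+1}$ depends on that block.

## 6 Conclusion

In high dimension, block methods with subquadratic memory have optimal complexity $\Theta(N\sqrt{\ell L}\,\Delta/\epsilon^2)$ on problem (1), for $0<\ell\le L$ and small $\epsilon$. For nonlinear residuals, the best exponent of $L_h$ is therefore $3/4$. Reaching the Gauss–Newton exponent $1/2$ requires nearly quadratic memory.

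The lower bound also applies to the larger composite class of [1], while our matching upper bound is proved for quadratic $h$ and $g_i=0$. We do not claim that the threshold $n^2/K^6$ is sharp. The complexity for memory between this threshold and $n^2$ remains open.

## References

1. Y. Nabou, L. El Bourkhissi, S. U. Stich, T. Valkonen. Monotone and nonmonotone linearized block coordinate descent methods for nonsmooth composite optimization problems. arXiv:2506.12397, 2025.
2. N. Marumo, T. Okuno, A. Takeda. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016.
3. D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178, 2019.
4. N. Yudin, A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
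5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points, I and II. *Math. Program.* 184, 2020, and 185, 2021.
6. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
7. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
8. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
9. B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. *COLT*, 2019.
10. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
11. X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534, 2023.
12. M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
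13. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
14. S. Aaronson. Limitations of quantum advice and one-way communication. *Theory Comput.* 1, 2005.
15. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 2003.
16. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
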